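\documentclass[11pt]{article}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{indentfirst}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vep}{\varepsilon}

\title{\textbf{Critical Sets at Infinity and Unconditional Global Convergence for Two-layer Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the critical points at infinity of two-layer neural networks and uses them to determine the long-time behavior of training. Our tool is a reduction that replaces a network of any width by $n+1$ neurons, keeping its outputs on the $n$ samples and its defect from criticality. For almost every label vector, we show that only finitely many output vectors are critical, counting all widths and all critical points at infinity. We then show that those of positive loss cannot trap an infinitely wide network. Consequently, for sigmoid activations with power tails such as $\arctan$, normalized inputs and almost all labels, the mean-field gradient flow from a Gaussian initialization of any scale converges exponentially fast to zero loss. So does gradient descent at width $m$, with probability $1-C\exp(-cm)$. We use no noise and no regularization, and we do not assume that the trajectory converges or stays bounded.
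\end{abstract}

\section{Introduction}

Gradient descent usually fits the training data of a wide neural network, although the loss can have suboptimal local minima at every width \cite{DLS19}. This is understood when the network stays close to its linearization \cite{Du,Lazy}. When the neurons move far, it is not understood even for two-layer networks.

Two lines of work approach the question. The first describes the critical points. Zhang, Zhang and Luo \cite{ZZL} use a critical reduction operator to decompose the critical set into branches, find saddle branches whenever a narrower network represents the same function, and ask which branches occur generically and how they affect gradient dynamics. The second line passes to infinite width. Chizat and Bach \cite{CB} prove that \emph{if} the mean-field gradient flow converges, then its limit is a global minimum. Both lines describe possible limits, and the flow need not have one. Input weights can saturate, and output weights can diverge while nearly equal neurons cancel. Such trajectories are common in experiments \cite{Channels}.

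In this paper we extend critical reduction to points at infinity. For finite data and a class of bounded activations, this removes the convergence assumption from the theorem of Chizat and Bach. Our contributions are the following.
\begin{itemize}
\item[(a)] For almost all labels there are finitely many critical output vectors, over all widths and including infinity. The outputs of every gradient flow, bounded or not, converge in time average to one of them. Below a loss threshold that does not depend on the width, every flow converges exponentially fast to a global minimum. This holds for arbitrary inputs, and for activations including $\tanh$, logistic and $\arctan$.
\item[(b)] For sigmoids with power tails, normalized inputs and almost all labels, the mean-field gradient flow from a Gaussian initialization converges exponentially fast to zero loss. The sample size, the input dimension and the initialization scale are arbitrary.
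\item[(c)] The conclusion of (b) holds at finite width for gradient descent with a constant step, except with probability exponentially small in the width.
\end{itemize}
Our constants depend on the data and the initialization and are not explicit. Parts (b) and (c) do not cover $\tanh$ itself.

\section{Related Works}

\textbf{Geometry of critical sets.} Critical points of a narrow network embed into wider ones \cite{FA,EP,Simsek}. The resulting sets are described in \cite{ZZL}, and their local minima and saddles are classified in \cite{DLS26}. These works concern finite parameters. Channels along which the parameters diverge were identified in \cite{Channels}.

\textbf{Global convergence of wide networks.} The mean-field limit is developed in \cite{CB,MMN}. The idea that a non-optimal limit must let a set of neurons escape is due to \cite{CB}, and is extended in \cite{Woj,NP,PPP}. These results assume that the parameters or the residual converge. Unconditional results are known when noise is added \cite{MMN,ChizatMFLD,Tsipory}, when the inputs or a fixed embedding of them are linearly independent \cite{CVB}, and for regularized homogeneous models whose positions move slowly \cite{ChizatSparse}. Local rates are proved in \cite{CCCF}. To our knowledge, no earlier theorem gives convergence of the plain mean-field flow with a bounded activation, an arbitrary Gaussian initialization and more samples than input dimensions.

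\textbf{Tools from geometry and scattering theory.} Critical values at infinity of a single map were studied by Rabier \cite{Rabier} and by Kurdyka, Orro and Simon \cite{KOS}. Theorem \ref{thm:geometry}(b,ii) is a width-uniform version of the Sard theorem of \cite{KOS}, and the integration in Theorem \ref{thm:plateau}(b) follows these two papers. Bounding the dimension of limiting conormal sets is a standard idea in tame geometry \cite{KS,DL}. The convex function in Lemma \ref{lem:graf} comes from the work of Graf \cite{Graf} and Derezi\'nski \cite{Der} on $N$-body scattering.

\section{Main Results}

\subsection{Preliminaries}

Fix inputs $x_1,\dots,x_n\in\bR^d$ and labels $y\in\bR^n$. For $w\in\bR^d$ and $e\in\bR^n$ put
\[
\Phi(w)=\big(\sigma(w^\TT x_i)\big)_{i=1}^n,\qquad \phi_e(w)=e^\TT\Phi(w).
\]
A \emph{network} is a finite, non-zero, positive Borel measure $\mu$ on the space of neurons $(a,w)\in\bR\times\bR^d$, such that $\int\exp(\lambda(a^2+|w|^2))\,d\mu<\infty$ for some $\lambda>0$. Its output vector, residual and loss are
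\[
g(\mu)=\int a\,\Phi(w)\,d\mu,\qquad e(\mu)=g(\mu)-y,\qquad R(\mu)=|e(\mu)|^2 .
\]
We identify $\theta=(a_k,w_k)_{k=1}^m$ with $\sum_k\delta_{(a_k,w_k)}$, which gives the model of \cite{ZZL}. Probability measures give the mean-field scaling.

In the \emph{gradient flow} $(\mu_t)_{t\ge0}$, each neuron of $\mu_0$ moves by
\begin{equation}\label{eq:flow}
\dot a=-\phi_{e_t}(w),\qquad \dot w=-a\nabla\phi_{e_t}(w),
\end{equation}
where $e_t=e(\mu_t)$. For $\mu=\theta$ this is $\dot\theta=-\frac12\nabla R(\theta)$.

We call a set or function \emph{definable} if it is definable in $\bR_{\rm an}^{\bR}$, the real field with restricted analytic functions and all real powers \cite{Miller}. Semialgebraic functions and $\arctan$ are definable. The facts we use about this class are listed in Appendix \ref{app:geometry}.

\begin{defn}[activations]\label{def:act}
An activation $\sigma$ is \emph{tame} if it is bounded, has a Lipschitz derivative, and is either (i) definable, or (ii) $\tanh$ or the logistic function. It is a \emph{power-tailed sigmoid} if it is tame of type (i), non-decreasing, and for some $p,c_0>0$
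\begin{equation}\label{eq:tail}
|z|^{p+1}\sigma'(z)\to c_0\quad\text{as }|z|\to\infty .
\end{equation}
\end{defn}

Power-tailed sigmoids include $\arctan z$, $z/\sqrt{1+z^2}$ and the softsign $z/(1+|z|)$. They also include $\tanh(k\operatorname{arsinh}(z/k))$ for $k=1,2,\dots$, which converge uniformly to $\tanh$.

\begin{defn}[inputs and initialization]
The inputs are \emph{normalized} if they have the same non-zero length and no two are parallel. A network $\mu_0$ is \emph{spread} if there is $A$ such that $\mu_0([-A,A]\times O)>0$ for every non-empty open $O\subseteq\bR^d$.
\end{defn}

Distinct unit vectors with a bias coordinate appended are normalized. A non-degenerate Gaussian is spread, however small its variance. So is a Gaussian $w$ with $a=0$ or with an independent $a$.

Define the size of a network and its speed by
\[
N(\mu)^2=\int\big(a^2+(1+|w|)^2\big)\,d\mu,\qquad
v(\mu)^2=\int\big(\phi_{e(\mu)}^2+a^2|\nabla\phi_{e(\mu)}|^2\big)\,d\mu .
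\]

\begin{lemma}\label{lem:flow}
For tame $\sigma$, the flow exists for all $t\ge0$ and is unique. With $v_t=v(\mu_t)$ and $s\le t$,
\begin{equation}\label{eq:energy}
\frac{d}{dt}R(\mu_t)=-2v_t^2,\qquad N(\mu_t)\le N(\mu_s)+\int_s^t v_\tau\,d\tau .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:flow}.
\end{proof}

\subsection{Illustration of Main Results}\label{sec:example}

Take $\sigma=\frac2\pi\arctan$, $x_1=(1,0)$, $x_2=(0,1)$ and $y=(2,1)$. For $e\ne0$ the gradient of $\phi_e$ never vanishes. So at every width a critical point has output $y$ or $0$, with loss $0$ or $5$.

Now consider a single neuron with $a=3/2$ and $w=(s,s)$. As $s\to\infty$, the gradient of the loss tends to zero and the output tends to $(3/2,3/2)$, with loss $1/2$. The other diagonal gives the output $(1/2,-1/2)$, with loss $9/2$. These outputs are critical at infinity, and they belong to no branch of finite critical points. There are no further critical outputs at any width (Remark \ref{rem:example}). For general labels the four losses are distinct unless $y_1y_2(y_1^2-y_2^2)=0$. Our first result says that this picture is typical.

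\begin{thm}[critical outputs -- informal]
For a tame activation and almost all labels, finitely many output vectors are critical or critical at infinity, and their losses are distinct. At every width, the outputs of every gradient flow converge in time average to one of them.
\end{thm}

Suppose next that the outputs of an infinitely wide network approach $(3/2,3/2)$, so that the residual approaches $e=(-1/2,1/2)$. Deep in the quadrant $w_1>0>w_2$ we have $\phi_e\approx-1$. A neuron placed there increases its output weight at unit speed, and both walls of the quadrant push it further inside. A Gaussian puts positive mass on such neurons. By \eqref{eq:energy} they would lower the loss at a fixed rate forever, which is impossible.

\begin{thm}[global convergence -- informal]
For a power-tailed sigmoid, normalized inputs and almost all labels, the gradient flow from any spread network converges exponentially fast to zero loss. With high probability, so does gradient descent on $m$ neurons sampled from it.
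\end{thm}

The general case has two difficulties that the example hides. Convergence in time average allows infinitely many large excursions of the residual, and the escaping neurons react to them with a growing output weight. Also, a sample that is fitted exactly in the limit exerts a force of unknown sign. Section \ref{sec:escape} deals with both.

\section{Critical Reduction at Infinity}

The critical reduction operator of \cite{ZZL} merges equal neurons and deletes those with zero output weight. Along a divergent trajectory neurons are only nearly equal, and merging them can change the output a lot. We therefore measure how far a network is from being critical, and reduce it in a way that keeps this quantity exactly.

Let $\omega(w)=1+|w|$ for activations of type (i), and $\omega(w)=1$ for type (ii).

\begin{defn}[defect]
The defect of a network $\mu$ against a vector $e\in\bR^n$ is
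\[
D(\mu,e)=\int|a|\,q_e(w)\,d\mu,\qquad q_e(w)=|\phi_e(w)|+\omega(w)|\nabla\phi_e(w)| .
\]
\end{defn}

Thus $D(\theta,e(\theta))=0$ exactly when the neurons of $\theta$ with non-zero output weight form a critical point. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
D(\mu,e(\mu))\le N(\mu)\,v(\mu).
\end{equation}

\begin{prop}[defect preserving reduction]\label{prop:reduction}
For every network $\mu$ and every $e\in\bR^n$ there is $\theta\in\bR^{(d+1)(n+1)}$ with $g(\theta)=g(\mu)$ and $D(\theta,e)=D(\mu,e)$.
\end{prop}
\begin{proof}
The set $S=\{(a\Phi(w),|a|q_e(w)):a\in\bR,\ w\in\bR^d\}\subseteq\bR^{n+1}$ is a cone. The mean of an integrable $S$-valued random vector lies in the convex hull of $S$, so $(g(\mu),D(\mu,e))$ lies in this hull. By Carath\'eodory's theorem for cones it is a sum of $n+1$ elements of $S$.
\end{proof}

\begin{defn}[extended critical set]
Let $\Lambda$ be the set of pairs $(g,e)\in\bR^n\times\bR^n$ for which there are networks $\mu_j$ and vectors $e_j$ with
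\[
g(\mu_j)\to g,\qquad e_j\to e,\qquad D(\mu_j,e_j)\to0 .
\]
The set of \emph{critical residuals} for the labels $y$ is $Z_y=\{e:(y+e,e)\in\Lambda\}$.
\end{defn}

No bound is placed on the widths or the weights of the $\mu_j$. The set $\Lambda$ is closed, does not depend on $y$, and is invariant under rescaling of $e$.

\begin{remark}\label{rem:example}
Since $|e^\TT g(\mu)|\le D(\mu,e)$, we have $e^\TT g=0$ on $\Lambda$. In the example of Section \ref{sec:example}, suppose the two entries of $e$ have different absolute values. Then $q_{e'}$ has a positive lower bound, uniformly for $e'$ near $e$, and this forces $g=0$. Hence $\Lambda$ consists of four planes: $\{e=0\}$, $\{g=0\}$, and the two planes on which $g$ and $e$ lie on different diagonals.
\end{remark}

\section{Geometry and Dynamical Properties of Critical Sets}

In Section \ref{sec:geometry} we bound the dimension of $\Lambda$ and deduce what a gradient flow can approach. In Section \ref{sec:escape} we show that a spread network can only approach zero loss.

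\subsection{Geometry of Critical Sets at Infinity}\label{sec:geometry}

\begin{thm}[extended critical set]\label{thm:geometry}
Let $\sigma$ be tame and let the inputs be arbitrary.
\begin{itemize}
\item[(a)] (isotropy) The set $\Lambda$ is definable. Every definable $C^1$ curve $(g(z),e(z))$ in $\Lambda$ satisfies $e(z)^\TT g'(z)=0$, and $\dim\Lambda\le n$.
\item[(b)] (generic labels) There is an open set $\calY\subseteq\bR^n$, whose complement has Lebesgue measure zero, such that for every $y\in\calY$:
\begin{itemize}
\item[i)] $Z_y$ is finite and its elements have pairwise different norms;
\item[ii)] there is $c_y\in(0,1]$ such that $D(\mu,e(\mu))\ge c_y|e(\mu)|$ for every network $\mu$ with $|e(\mu)|\le c_y$.
\end{itemize}
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:geometry}.
\end{proof}

The set $\calY$ depends only on $\sigma$ and the inputs. Labels with any absolutely continuous noise lie in it almost surely.

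A gradient flow travels a distance $o(\sqrt t)$ by time $t$. By \eqref{eq:CS}, this is just enough for its defect to vanish in time average, whether or not the flow is bounded.

\begin{thm}[limits of gradient flows]\label{thm:plateau}
Let $\sigma$ be tame, $y\in\calY$, and let $\mu_0$ be any network.
\begin{itemize}
\item[(a)] (finitely many limits) There is $e^*\in Z_y$ such that $R(\mu_t)\to|e^*|^2$ and
\begin{equation}\label{eq:cesaro}
\frac1t\int_0^t|e_s-e^*|\,ds\to0 .
\end{equation}
\item[(b)] (loss gap) If $|e_{t_0}|\le c_y$ for some $t_0$, then for $t\ge t_0$
\[
|e_t|\le|e_{t_0}|\exp\Big(-\frac{c_y^2\,(t-t_0)}{9N(\mu_{t_0})^2}\Big),
\]
and the neurons converge in $L^2(\mu_0)$ to a network with zero loss.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:plateau}.
\end{proof}

\subsection{Escape and Global Convergence}\label{sec:escape}

The saddle branches of \cite{ZZL} exist because a spare neuron placed off the zero set of $\phi_e$ can lower the loss. The next proposition finds neurons that stay away from this zero set for all time, using only \eqref{eq:cesaro}.

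\begin{prop}[escaping neurons]\label{prop:escape}
Let $\sigma$ be a power-tailed sigmoid and let the inputs be normalized. Let $t\mapsto e_t$ be any bounded continuous curve satisfying \eqref{eq:cesaro} with $e^*\ne0$. For every $A$ there are $\gamma>0$ and a non-empty open set $O\subseteq\bR^d$ such that each solution of \eqref{eq:flow} starting in $[-A,A]\times O$ satisfies $|\phi_{e^*}(w_t)|\ge\gamma$ for all $t\ge0$.
\end{prop}
\begin{proof}
See Appendix \ref{app:escape}.
\end{proof}

The idea is as follows. Far from the origin, $\phi_{e^*}$ is nearly constant on the chambers cut out by the hyperplanes $x_i^\perp$ with $e_i^*\neq0$. In a chamber where this step function is smallest, the next term of $\phi_{e^*}$ is, up to a negative factor, its fractional Laplacian. That term therefore has a sign, and it drives neurons outward. Deep neurons move slowly, so they do not notice rare excursions of $e_t$. A sample with $e_j^*=0$ can still exert a large force near $x_j^\perp$. We remove its effect by measuring depth with a function that is constant in the direction $x_j$ near that hyperplane.

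\begin{thm}[global convergence]\label{thm:main}
Let $\sigma$ be a power-tailed sigmoid, let the inputs be normalized, and let $y\in\calY$. For every spread network $\mu_0$ there are $C,c>0$ with
\[
R(\mu_t)\le C\exp(-ct)\qquad\text{for all }t\ge0 ,
\]
and the neurons converge in $L^2(\mu_0)$ to a network with zero loss.
\end{thm}
\begin{proof}
Let $e^*$ be given by Theorem \ref{thm:plateau}(a), and suppose $e^*\ne0$. Take $A$ from the definition of a spread network, and $\gamma,O$ from Proposition \ref{prop:escape}. Then $\pi_0=\mu_0([-A,A]\times O)>0$. Since $\Phi$ and $e_t$ are bounded, the neurons starting in this set give
\[
v_t^2\ge\pi_0\big(\gamma^2-C|e_t-e^*|\big).
\]
By \eqref{eq:cesaro}, $\int_0^\infty v_t^2\,dt=\infty$, which contradicts \eqref{eq:energy}. So $e^*=0$ and $R(\mu_t)\to0$. Now apply Theorem \ref{thm:plateau}(b).
\end{proof}

Because the threshold $c_y$ is the same at all widths, the result passes to finite networks. Draw $m$ neurons independently from a probability measure $\mu_0$, and train the network $\frac1m\sum_ka_k\sigma(w_k^\TT x)$ by
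\begin{equation}\label{eq:GD}
(a_k,w_k)\leftarrow(a_k,w_k)-\eta\,\big(\phi_e(w_k),\ a_k\nabla\phi_e(w_k)\big),
\end{equation}
where $e$ is its current residual. This is gradient descent on $R$ in the mean-field scaling. Each step takes time $\eta$, and $\eta=0$ denotes the flow.

\begin{thm}[finite width and step size]\label{thm:finite}
Under the hypotheses of Theorem \ref{thm:main}, let $\mu_0$ be a probability measure. There are $\eta_0,C,c>0$, independent of $m$, such that the following holds with probability at least $1-C\exp(-cm)$. For every $\eta\in[0,\eta_0]$, the loss at time $t$ is at most $C\exp(-ct)$ for all $t\ge0$, and the parameters converge to a global minimum.
\end{thm}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

\section{Conclusion}

We extended critical reduction to points at infinity and showed that, for generic labels, all widths together have finitely many critical outputs. This controls every gradient flow without a bound on its parameters. For power-tailed sigmoids on normalized inputs, an escape argument then gives exponential convergence of wide networks to zero loss.

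Three questions remain. For $\tanh$, the depth of an escaping neuron grows only logarithmically, and our proof of Proposition \ref{prop:escape} does not apply. The exceptional labels may include structured ones, such as the outputs of a narrow teacher. Finally, the neurons we use lie far in the tail of the initialization, so the width and time that the proof requires may be very large.

\appendix
\section{Appendix}

The positive constants $c$ and $C$ may change from line to line.

\subsection{The gradient flow}\label{app:flow}

For tame $\sigma$, the maps $\Phi$ and $D\Phi$ are bounded and Lipschitz. Consider one neuron driven through \eqref{eq:flow} by a given curve $e_t$. Put $B=1+|a_0|$ and $Q_t=\int_0^t|e_s|\,ds$. Integrating \eqref{eq:flow} gives
\begin{equation}\label{eq:move}
|a_t-a_0|\le CQ_t,\qquad |w_t-w_0|\le C(B+Q_t)Q_t .
\end{equation}
The same holds for the scheme \eqref{eq:GD}, whose iterates and residuals we regard as piecewise constant in time.

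Fix $t_0$ and $E$. Let $(a,w)$ and $(\hat a,\hat w)$ start at the same point and be driven by curves $e$ and $\hat e$ bounded by $E$. The first follows \eqref{eq:flow}, and the second follows the scheme with step $\eta\in[0,1]$. For $t\le t_0$ both stay in a region $|a|\le CB$. There the vector field is bounded by $CB$ and is $CB$-Lipschitz in $(a,w,e)$. Gr\"onwall's inequality and \eqref{eq:move} give, with $C$ depending on $t_0$ and $E$,
\begin{equation}\label{eq:stability}
|a_t\Phi(w_t)-\hat a_t\Phi(\hat w_t)|\le\min\Big\{CB,\ \exp(CB)\Big(\eta+\int_0^t|e_s-\hat e_s|\,ds\Big)\Big\}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Let $E=|e(\mu_0)|+1$. Map a continuous curve $e$ in the ball of radius $E$ to the projection of $\int a_t\Phi(w_t)\,d\mu_0-y$ onto this ball. Since $\exp(CB)$ is $\mu_0$-integrable, \eqref{eq:stability} with $\eta=0$ and Picard iteration give a unique fixed point on each $[0,t_0]$.

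While the projection is inactive we may differentiate under the integral, because the derivative of $a_t\Phi(w_t)$ is at most $CB^2$. This gives $\frac{d}{dt}|e_t|^2=-2v_t^2$, so the projection is never active. By \eqref{eq:move}, each $\mu_t$ is a network. The bound on $N$ is Minkowski's inequality.
\end{proof}

\subsection{The extended critical set}\label{app:geometry}

The structure $\bR^{\bR}_{\rm an}$ is o-minimal and polynomially bounded \cite{Miller}. We use the following facts from \cite{Miller} and \cite[Sections 2 and 4]{vdDM}.
\begin{itemize}
\item[(O1)] Sets described from definable ones by first-order formulas are definable. In particular, so are derivatives.
\item[(O2)] A definable subset of $\bR$ is a finite union of points and intervals. A definable function on an interval has one-sided limits in $[-\infty,\infty]$.
\item[(O3)] For each $k$, Euclidean space has a finite decomposition into $C^k$ cells, compatible with finitely many given definable sets, on which given definable functions are $C^k$. Each cell is a point or is definably $C^k$-diffeomorphic to an open box. The projections of the cells to the first coordinates form a cell decomposition. If a definable set maps definably onto a set of dimension $l$ with all fibers infinite, its dimension exceeds $l$.
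\item[(O4)] A definable family of non-empty sets has a definable selection.
\item[(O5)] For definable $f:(0,1)^2\to\bR$ there are finitely many exponents $r_j\in\bR$ such that, for each $z$, either $f(z,s)=0$ for all small $s$, or some $s^{-r_j}f(z,s)$ has a finite non-zero limit as $s\to0$.
\end{itemize}

\begin{lemma}\label{lem:log}
Let $f:(0,1)^2\to\bR$ be definable. For all but finitely many $z$ there is $C$ such that, for all small $s$, the function $f$ is $C^1$ near $(z,s)$ and $|\partial_zf(z,s)|\le C|f(z,s)|$.
\end{lemma}
\begin{proof}
The set of $z$ where the claim fails is definable. If it is infinite, it contains an interval $J$. Shrinking $J$, we may assume that the same alternative in (O5), with the same exponent, holds throughout $J$. By (O3) we may also assume that on some $J\times(0,s_0)$ the function $f$ is $C^1$, and each of $f$ and $\partial_zf$ is everywhere positive, everywhere negative or everywhere zero.

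If $f=0$ there, the claim holds inside $J$. Otherwise, for $z_1<z_2$ in $J$,
\[
\int_{z_1}^{z_2}\Big|\frac{\partial_zf(z,s)}{f(z,s)}\Big|\,dz=\Big|\log\frac{f(z_2,s)}{f(z_1,s)}\Big| ,
\]
and the right side stays bounded as $s\to0$. By (O2) the integrand has a limit in $[0,\infty]$ for each $z$. By Fatou's lemma this limit is finite for almost every $z\in(z_1,z_2)$. The claim holds at those $z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geometry}]
(a) By Proposition \ref{prop:reduction}, $(g,e)\in\Lambda$ if and only if for every $s>0$ there are $\theta\in\bR^{(d+1)(n+1)}$ and $\tilde e\in\bR^n$ with
\begin{equation}\label{eq:approx}
|g(\theta)-g|+|\tilde e-e|+D(\theta,\tilde e)<s .
\end{equation}
For type (i), the left side is definable. For type (ii), use the numbers $\exp(w_{k,l})$ as coordinates in place of the entries $w_{k,l}$ of $w_k$. Then $\exp(w_k^\TT x_i)$ is a product of real powers of the coordinates, and $\sigma(w_k^\TT x_i)$ and $\sigma'(w_k^\TT x_i)$ are rational functions of it. As $\omega=1$, the left side is again definable. So $\Lambda$ is definable.

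Let $(g(z),e(z))$, $z\in(0,1)$, be a definable $C^1$ curve in $\Lambda$. By (O4), choose $\theta(z,s)$ and $\tilde e(z,s)$ satisfying \eqref{eq:approx}, definably in the above coordinates. Apply Lemma \ref{lem:log} to each coordinate of $\theta(z,s)$ and of $g(\theta(z,s))-g(z)$. For all but finitely many $z$ and all small $s$ we obtain, for both types,
\[
|\partial_za_k|\le C|a_k|,\qquad|\partial_zw_k|\le C\omega(w_k),\qquad|\partial_z[g(\theta(z,s))]-g'(z)|\le Cs ,
\]
with $C$ depending on $z$. By the chain rule,
\[
\big|\tilde e^\TT\partial_z[g(\theta)]\big|=\Big|\sum_k\big(\partial_za_k\,\phi_{\tilde e}(w_k)+a_k\nabla\phi_{\tilde e}(w_k)^\TT\partial_zw_k\big)\Big|\le C\,D(\theta,\tilde e)\le Cs .
\]
Letting $s\to0$ gives $e(z)^\TT g'(z)=0$ for these $z$, and by continuity for all $z$.

Decompose $\Lambda$ into $C^2$ cells, and apply this to the coordinate lines of each cell. The form $\sum_ie_i\,dg_i$ vanishes on the cell, hence so does its exterior derivative $\sum_ide_i\wedge dg_i$. A subspace of $\bR^{2n}$ on which this symplectic form vanishes has dimension at most $n$. So $\dim\Lambda\le n$.

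(b) The set $\Lambda'=\{(y,e):(y+e,e)\in\Lambda\}$ has dimension at most $n$. Take a $C^1$ cell decomposition compatible with it, and let $U$ be an open cell of the induced decomposition of $y$-space. Each cell of $\Lambda'$ over $U$ has dimension $n$, so it is the graph of a $C^1$ map on $U$. Thus $Z_y=\{e^1(y),\dots,e^l(y)\}$ for $y\in U$, with the $e^j(y)$ distinct.

Apply (a) to the coordinate lines of the map $y\mapsto(y+e^j(y),e^j(y))$. This gives $(e^j)^\TT(I+De^j)=0$, that is,
\[
\nabla_y|e^j(y)|^2=-2e^j(y).
\]
For $j\ne k$ the function $|e^j|^2-|e^k|^2$ therefore has nowhere vanishing gradient. Its zero set is closed in $U$ and has measure zero. So i) holds on an open set of full measure.

Next let $\Gamma=\{g:(g,e)\in\Lambda\text{ for some unit vector }e\}$. This set is closed and definable. The fiber of $\Lambda$ over each of its points contains a line, so $\dim\Gamma<n$ by (O3) and (a). Let $\calY$ be the open set found above with $\Gamma$ removed.

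If ii) failed at $y$, there would be networks $\mu_j$ with $0\ne e(\mu_j)\to0$ and $D(\mu_j,e(\mu_j)/|e(\mu_j)|)\to0$. Then $g(\mu_j)\to y$, and a subsequence of these unit vectors converges. Hence $y\in\Gamma$.
\end{proof}

\subsection{Limits of gradient flows}\label{app:plateau}

\begin{proof}[Proof of Theorem \ref{thm:plateau}]
(a) Put $D_t=D(\mu_t,e_t)$ and $\ell(t)=\int_0^tv_s\,ds$. By \eqref{eq:energy}, $v\in L^2(0,\infty)$. For fixed $t_1$ and $t\ge t_1$ we have $\ell(t)\le\ell(t_1)+\sqrt t\,\|v\|_{L^2(t_1,\infty)}$, so $\ell(t)=o(\sqrt t)$. By \eqref{eq:CS} and \eqref{eq:energy},
\begin{equation}\label{eq:avgD}
\int_0^tD_s\,ds\le N(\mu_0)\ell(t)+\tfrac12\ell(t)^2=o(t).
\end{equation}
Hence there are times $t_j\to\infty$ with $D_{t_j}\to0$, along which $e_{t_j}$ converges to some $e^*$. Then $e^*\in Z_y$. The loss is monotone, so $R(\mu_t)\to|e^*|^2$.

Fix $\delta>0$. There is $c>0$ such that $D_t\ge c$ at all large times $t$ with $|e_t-e^*|\ge\delta$. Otherwise we would obtain a second element of $Z_y$ with norm $|e^*|$, against Theorem \ref{thm:geometry}(b,i). So $|e_t-e^*|\le\delta+2|e_0|D_t/c$ for large $t$. Average this, use \eqref{eq:avgD}, and let $\delta\to0$.

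(b) Put $M(t)=N(\mu_{t_0})+\int_{t_0}^tv_s\,ds$. By Theorem \ref{thm:geometry}(b,ii) and \eqref{eq:CS}, $v_t\ge c_y|e_t|/M(t)$ for $t\ge t_0$. As long as $e_t\ne0$,
\[
\frac{d|e_t|}{dt}=-\frac{v_t^2}{|e_t|}\le-c_y\frac{M'(t)}{M(t)} .
\]
Integrating gives $c_y\log(M(t)/M(t_0))\le|e_{t_0}|\le c_y$, so $M(t)\le3M(t_0)$. Therefore $\frac d{dt}|e_t|\le-c_y^2|e_t|/(9M(t_0)^2)$. If $e_t$ reaches zero, the flow stops.

Since $M$ is bounded, the neurons trace a path of finite length in $L^2(\mu_0)$, so they converge. The limit is a network by \eqref{eq:move}. It has zero loss because $g$ is continuous under $L^2$ convergence.
\end{proof}

\subsection{Escaping neurons}\label{app:escape}

Absorbing the common length of the inputs into $\sigma$, we assume $|x_i|=1$. Let $\calF$ be the finite family of all intersections of the hyperplanes $x_i^\perp$, including $\bR^d$. Write $P_F$ for the orthogonal projection onto $F\in\calF$. There is $H\ge1$ such that, for every non-empty $\mathcal G\subseteq\calF$ and every $w$,
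\begin{equation}\label{eq:hoffman}
\dist\Big(w,\bigcap_{F\in\mathcal G}F\Big)\le H\max_{F\in\mathcal G}\dist(w,F),
\end{equation}
because the two sides are seminorms with the same kernel.

We first construct a map that is close to the identity and ignores motion across nearby hyperplanes.

\begin{lemma}[after \cite{Graf,Der}]\label{lem:graf}
There are a smooth map $T:\bR^d\to\bR^d$ and a constant $K$ such that $T_\vep(w)=\vep T(w/\vep)$ has the following properties for all $\vep>0$ and $w,\zeta\in\bR^d$.
\begin{itemize}
\item[(a)] $|T_\vep(w)-w|\le K\vep$, $\|DT_\vep(w)\|\le K$ and $|\partial_\vep T_\vep(w)|\le K$.
\item[(b)] $DT_\vep(w)x_j=0$ whenever $|w^\TT x_j|<\vep/2$.
\item[(c)] $\zeta^\TT DT_\vep(w)\zeta\ge\min\{|P_F\zeta|^2:F\in\calF,\ \dist(w,F)\le K\vep\}$.
\end{itemize}
\end{lemma}
\begin{proof}
By scaling it suffices to treat $\vep=1$. Put $\nu_F=(H^2+2)^{\operatorname{codim}F}$ and define the convex function
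\[
G(w)=\max_{F\in\calF}\big(|P_Fw|^2+\nu_F\big)=|w|^2+\max_{F\in\calF}\big(\nu_F-\dist(w,F)^2\big).
\]
On an open set of full measure the maximizer $F(w)$ is unique and locally constant. Comparison with $F=\bR^d$ gives $\dist(w,F(w))^2\le\nu_{F(w)}\le K_0^2$, where $K_0^2=\max_F\nu_F$.

If $|w^\TT x_j|\le1$, then $F=F(w)$ is contained in $x_j^\perp$. Otherwise $F'=F\cap x_j^\perp$ has codimension larger by one, and \eqref{eq:hoffman} gives
\[
\nu_{F'}-\dist(w,F')^2\ge(H^2+2)\nu_F-H^2\nu_F>\nu_F ,
\]
so $F$ would not be the maximizer.

Let $\chi$ be a smooth even probability density supported in the ball of radius $1/2$, and set $T=\frac12\nabla(\chi*G)$. Then $DT$ is symmetric, and $T$ is the convolution of $\chi$ with $w\mapsto P_{F(w)}w$. So $T-\mathrm{id}$ is the convolution of $\chi$ with a function bounded by $K_0$. This proves the first two bounds in (a). Also $x_j^\TT T=0$ on the slab $|w^\TT x_j|<1/2$, and differentiating gives (b).

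The distributional Hessian of $G$ is a positive semidefinite measure, equal to $2P_{F(\xi)}\,d\xi$ on an open set of full measure. Hence $DT(w)\succeq\int\chi(w-\xi)P_{F(\xi)}\,d\xi$. Every $F(\xi)$ in this integral lies within $K_0+1/2$ of $w$, which proves (c).

Finally, $\partial_\vep T_\vep(w)=(T(w)-w)-(DT(w)-I)w$ at $\vep=1$. Let $F_*$ be the intersection of all $F\in\calF$ within distance $K_0+1$ of $w$. Near $w$ the map $T-\mathrm{id}$ takes values in $F_*^\perp$. By symmetry, $DT(w)-I$ vanishes on $F_*$. So $|(DT(w)-I)w|\le C\dist(w,F_*)\le CH(K_0+1)$, which completes (a).
\end{proof}

We now choose where the neurons escape. Fix $e^*\ne0$ and let $I^*=\{i:e_i^*\ne0\}$. A \emph{chamber} is a connected component of the complement of $\bigcup_{i\in I^*}x_i^\perp$. The step function
\[
\phi_\infty(w)=\lim_{s\to\infty}\phi_{e^*}(sw)
\]
is constant on each chamber. The hyperplanes are distinct, so $\phi_\infty$ jumps by $\pm\Delta e_i^*\ne0$ across a facet in $x_i^\perp$, where $\Delta=\sigma(\infty)-\sigma(-\infty)>0$. In particular it is not identically zero. The system \eqref{eq:flow} is unchanged when $a$ and $e_t$ both change sign, so we may assume
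\[
\min\phi_\infty=-2\gamma<0 .
\]
Let $\Omega$ be a chamber where the minimum is attained. For $i\in I^*$ let $s_i$ be the sign of $w^\TT x_i$ on $\Omega$. For $w\in\Omega$ put
\[
z_i=s_iw^\TT x_i,\qquad\rho(w)=\min_{i\in I^*}z_i=\dist(w,\partial\Omega),\qquad b_i=-s_ie_i^*,\qquad\psi(w)=\frac{c_0}p\sum_{i\in I^*}b_iz_i^{-p}.
\]
The derivatives of $\psi$ of order $k\le2$ are $O(\rho^{-p-k})$. By \eqref{eq:tail}, uniformly as $\rho(w)\to\infty$,
\begin{equation}\label{eq:far}
\phi_{e^*}(w)\to-2\gamma,\qquad\nabla\phi_{e^*}(w)=\nabla\psi(w)+o(\rho(w)^{-p-1}).
\end{equation}

\begin{lemma}\label{lem:psi}
There is $c>0$ such that
\begin{itemize}
\item[(a)] $\psi(w)\ge c\,\rho(w)^{-p}$ for all $w\in\Omega$;
\item[(b)] $|P_F\nabla\psi(w)|\ge c\,\rho(w)^{-p-1}$ for all $F\in\calF$ and $w\in\Omega\cap F$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For almost every $\xi$,
\[
\phi_\infty(\xi)+2\gamma=\Delta\sum_{i\in I^*}b_i\,\mathbf 1\{s_i\xi^\TT x_i<0\}.
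\]
Since $|x_i|=1$, the $i$-th half-space is at distance $z_i$ from $w$. The integral of $|\xi-w|^{-d-p}$ over it is $z_i^{-p}$ times a constant depending only on $d$ and $p$. Therefore, for a constant $c'>0$,
\[
\psi(w)=c'\int_{\bR^d}\frac{\phi_\infty(\xi)+2\gamma}{|\xi-w|^{d+p}}\,d\xi ,
\]
and the integrand is non-negative.

Let $w'\in\partial\Omega$ be nearest to $w$. It lies in a closed facet of $\Omega$, hence in the closure of the chamber $\Omega'$ across that facet. On $\Omega'$ the numerator is non-zero, hence positive. Since $\Omega'$ is an open convex cone, $w'+\Omega'\subseteq\Omega'$. The part of $w'+\Omega'$ within $\rho=\rho(w)$ of $w'$ has volume at least $c\rho^d$, and $|\xi-w|\le2\rho$ there. As there are finitely many chambers, (a) follows.

(b) Let $L>1$ be a large constant. For some $k\in\{0,\dots,n\}$, no $z_i$ lies in $(L^k\rho,L^{k+1}\rho]$. Call $i\in I^*$ near if $z_i\le L^k\rho$, and far otherwise. Let $\bar w$ be the projection of $w$ onto $F\cap\bigcap_{i\text{ near}}x_i^\perp$. Then $w-\bar w\in F$, and $|w-\bar w|\le HL^k\rho$ by \eqref{eq:hoffman}. For near $i$ we have $s_ix_i^\TT(w-\bar w)=z_i$. Hence
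\[
\nabla\psi(w)^\TT(w-\bar w)=-p\,\psi(w)+c_0\sum_{i\text{ far}}b_iz_i^{-p}\Big(1-\frac{s_ix_i^\TT(w-\bar w)}{z_i}\Big).
\]
The last term is at most $CL^{-p}\rho^{-p}$ in absolute value, with $C$ independent of $L$. By (a) we can fix $L$ so that it is at most $p\psi(w)/2$. Then $|P_F\nabla\psi(w)|\ge p\psi(w)/(2HL^n\rho)$, and (b) follows from (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:escape}]
Put $h=\psi^{-1/p}$ on $\Omega$ and $h=0$ elsewhere. By Lemma \ref{lem:psi}(a), $h$ is continuous, smooth on $\Omega$, and $c\rho\le h\le C\rho$ there. For a small constant $\kappa>0$ define
\[
V(w,r)=h(T_{\kappa r}(w)),\qquad r>0 .
\]
We will find a function $r(t)$ for which the inequality $V(w_t,r(t))>r(t)$ persists. Write $u_t=e_t-e^*$.

\emph{Step 1: estimates for $V$.} Until $\kappa$ is fixed, constants do not depend on it. If $V(w,r)\ge r$, then $T_{\kappa r}(w)$ lies in $\Omega$ at distance at least $cr$ from the boundary. For small $\kappa$ the same is true of $w$, by Lemma \ref{lem:graf}(a). By \eqref{eq:far} there is $r_1$ such that
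\begin{equation}\label{eq:deep}
V(w,r)\ge r\ge r_1\quad\Longrightarrow\quad\phi_{e^*}(w)\le-\gamma .
\end{equation}

Now suppose $V(w,r)=r$. Put $\xi=T_{\kappa r}(w)$, $S=DT_{\kappa r}(w)$ and $\zeta=-r^{p+1}\nabla\psi(\xi)$. The matrix $S$ is symmetric, and
\[
\nabla h(\xi)=\zeta/p,\qquad\nabla_wV=S\zeta/p,\qquad|\zeta|\le C,\qquad|\partial_rV|\le C\kappa .
\]
On the ball of radius $2K\kappa r$ about $\xi$, the depth $\rho$ is comparable to $r$, so $-r^{p+1}\nabla\psi=\zeta+O(\kappa)$ there. This ball contains $w$. It also contains $P_Fw$ for every $F\in\calF$ with $\dist(w,F)\le K\kappa r$. Lemma \ref{lem:psi}(b) at $P_Fw$ gives $|P_F\zeta|\ge c-C\kappa$ for each such $F$. By Lemma \ref{lem:graf}(c), $\zeta^\TT S\zeta\ge c$ for small $\kappa$. By \eqref{eq:far},
\[
-r^{p+1}\nabla\phi_{e^*}(w)=\zeta+O(\kappa)+o(1)\qquad\text{as }r\to\infty .
\]
Fix $\kappa$ small and enlarge $r_1$. Whenever $V(w,r)=r\ge r_1$, we then have
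\begin{equation}\label{eq:main}
c\le-r^{p+1}\,\nabla_wV^\TT\nabla\phi_{e^*}(w)\le C,\qquad|\partial_rV|\le\tfrac14 .
\end{equation}
For any $u\in\bR^n$ we have $S\nabla\phi_u(w)=\sum_{j=1}^nu_j\sigma'(w^\TT x_j)Sx_j$. By Lemma \ref{lem:graf}(b), only terms with $|w^\TT x_j|\ge\kappa r/2$ contribute. So \eqref{eq:tail} gives
\begin{equation}\label{eq:perturb}
r^{p+1}\,|\nabla_wV^\TT\nabla\phi_u(w)|\le C|u| .
\end{equation}

\emph{Step 2: the output weight.} Consider a solution with $|a_0|\le A$ such that $\phi_{e^*}(w_s)\le-\gamma$ for $s\in[0,t]$. Then $\dot a_s\ge\gamma-C|u_s|$ and $|\dot a_s|\le C$. By \eqref{eq:cesaro} there is $A_1>0$, independent of $t$ and of the solution, with
\[
a_t+A_1\ge\gamma t/2,\qquad|a_t|\le A_1(1+t).
\]
Suppose also that $V(w_t,r)=r\ge r_1$. Insert $\dot w_t=-a_t\nabla\phi_{e^*}-a_t\nabla\phi_{u_t}$ into \eqref{eq:main} and \eqref{eq:perturb}, writing $a_t=(a_t+A_1)-A_1$ in the first term. This gives
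\begin{equation}\label{eq:drift}
r^{p+1}\,\nabla_wV^\TT\dot w_t\ge c_1t-\beta(t),\qquad\beta(t)=C_1\big(1+(1+t)|u_t|\big),
\end{equation}
where $c_1,C_1>0$ do not depend on $t$, $r$ or the solution.

\emph{Step 3: a moving barrier.} Define $r(t)$ by
\[
r^{p+1}\dot r=\tfrac12c_1t-2\beta(t).
\]
By \eqref{eq:cesaro}, $\int_0^t\beta=o(t^2)$, so the integral of the right side over $[0,t]$ is bounded below. Choose $r(0)$ so large that $r(t)\ge r_1$ for all $t\ge0$. Let
\[
O=\{w:V(w,r(0))>r(0)\}.
\]
This set is open and contains every point of $\Omega$ of sufficiently large depth.

Take a solution starting in $[-A,A]\times O$, and put $f(t)=V(w_t,r(t))-r(t)$. Suppose that $f$ has a first zero $t$. Then $f'(t)\le0$. By \eqref{eq:deep}, Step 2 applies on $[0,t]$. By \eqref{eq:drift} and \eqref{eq:main},
\[
r^{p+1}f'(t)\ge c_1t-\beta(t)-(1-\partial_rV)\big(\tfrac12c_1t-2\beta(t)\big)\ge\tfrac38c_1t+\tfrac12\beta(t)>0 ,
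\]
a contradiction. So $f>0$ for all time, and \eqref{eq:deep} finishes the proof.
\end{proof}

\subsection{Finite width and step size}\label{app:finite}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $\hat\mu$ be the empirical measure of the initial neurons. Let $\hat e_t$ be the residual of the finite network, and $e_t$ that of the flow from $\mu_0$. We use the notation of Appendix \ref{app:flow}, with $B=1+|a_0|$. Call an event \emph{likely} if it has probability at least $1-C\exp(-cm)$. By Chernoff's bound, if $|f|\le C(1+a_0^2+|w_0|^2)$ and $\delta>0$ is fixed, then $|\int f\,d(\hat\mu-\mu_0)|\le\delta$ is likely. We use finitely many such events, and none depends on $\eta$.

\emph{Step 1: bounded time.} We claim that for all $t_0$ and $\delta\in(0,1)$ there is $\eta_0>0$ such that, on a likely event,
\begin{equation}\label{eq:track}
|\hat e_t-e_t|\le\delta\qquad\text{for all }t\le t_0\text{ and }\eta\le\eta_0 .
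\end{equation}
Let $\Psi_t=a_t\Phi(w_t)$ for a neuron driven by $e$, viewed as a function of its initial value. Take $E=|e_0|+1$ in \eqref{eq:stability}. As long as $|\hat e_s|\le E$ for $s<t$, we have for any $B_0$
\begin{align*}
|\hat e_t-e_t|\le{}&\Big|\int_{B\le B_0}\Psi_t\,d(\hat\mu-\mu_0)\Big|+C\int_{B>B_0}B\,d(\hat\mu+\mu_0)\\
&+\Big(\int_{B\le B_0}\exp(CB)\,d\hat\mu\Big)\Big(\eta+\int_0^t|\hat e_s-e_s|\,ds\Big).
\end{align*}
On $\{B\le B_0\}$, the function $\Psi_t$ is bounded and uniformly Lipschitz in $t\le t_0$. Given $\delta'>0$, take $B_0$ large and apply Chernoff's bound on a finite grid of times. It is then likely that the first two terms sum to at most $\delta'$ for all $t\le t_0$. It is also likely that the first factor in the last term is at most $M=1+\int\exp(CB)\,d\mu_0$, which does not depend on $B_0$.

Gr\"onwall's inequality gives $|\hat e_t-e_t|\le(\delta'+M\eta_0)\exp(Mt_0)$, which is at most $\delta$ for small $\delta'$ and $\eta_0$. The bound $|\hat e_s|\le E$ then persists, by continuity for $\eta=0$ and by induction for $\eta>0$. This proves \eqref{eq:track}.

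\emph{Step 2: contraction at small loss.} By Theorem \ref{thm:main}, $Q^*=\int_0^\infty|e_t|\,dt$ is finite. Put $\hat Q_t=\int_0^t|\hat e_s|\,ds$, and work on the likely event that the second moment of $\hat\mu$ exceeds that of $\mu_0$ by at most $1$. Suppose that at some time
\begin{equation}\label{eq:regime}
\hat Q_t\le Q^*+3,\qquad|\hat e_t|\le c_y .
\end{equation}
By \eqref{eq:move}, the current network has $|a|\le CB$ and size $N\le N_*$, for a constant $N_*$. By Theorem \ref{thm:geometry}(b,ii) and \eqref{eq:CS}, its speed satisfies $v^2\ge\lambda|\hat e_t|^2$, where $\lambda=(c_y/N_*)^2$. For $\eta=0$ this gives $\frac d{dt}|\hat e_t|^2\le-2\lambda|\hat e_t|^2$.

For $\eta>0$, one step changes $a$ by at most $C\eta|\hat e_t|$ and $w$ by at most $C\eta B|\hat e_t|$. So it changes $a\Phi(w)$ by at most $C\eta B^2|\hat e_t|$. This change differs from its linearization by at most $C\eta B^2\min(1,\eta B)|\hat e_t|$. Averaging over the neurons gives
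\[
|\hat e_{t+\eta}|^2\le|\hat e_t|^2-2\eta v^2+C\eta(\eta+\tau)|\hat e_t|^2,\qquad\tau=\int B^2\min(1,\eta_0B)\,d\hat\mu .
\]
The mean of $\tau$ tends to zero with $\eta_0$. So for small $\eta_0$ it is likely that $C(\eta_0+\tau)\le\lambda$, and then $|\hat e_{t+\eta}|^2\le(1-\lambda\eta)|\hat e_t|^2$.

\emph{Step 3: conclusion.} Let $\delta_0=\min(c_y/2,\lambda/4)$. Choose $t_0\ge2$ with $|e_{t_0}|\le\delta_0$, and apply Step 1 with $\delta=\min(\delta_0,1/t_0)$. Then $|\hat e_{t_0}|\le2\delta_0\le c_y$ and $\hat Q_{t_0}\le Q^*+1$.

While \eqref{eq:regime} holds, Step 2 shows that the loss decays at rate at least $\lambda$. So $\hat Q$ increases after $t_0$ by at most $4\delta_0/\lambda\le1$, and \eqref{eq:regime} holds for all later times. Together with \eqref{eq:track}, this gives the exponential bound on the loss. Since $\hat Q_\infty<\infty$, each neuron travels a finite distance, so the parameters converge to a point of zero loss.
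\end{proof}

\end{document}
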